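\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\blk}{\mathrm{block}}
\newcommand{\op}{\mathrm{op}}

\title{Depth Transfer Beyond Inverse-Depth Scaling:\\
Sharp Lipschitz and $L$-Smoothness Bounds at Every Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the sensitivity and curvature of the loss indicate how a learning rate should change
with depth. \citet{wong} prove such bounds for residual networks with $K$ branches, at fixed width
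$d$ and with branch multiplier $\alpha=\Theta(1/K)$. They leave open the scale $K^{-1/2}$ of
Depth-$\mu$P. We treat the whole range $1/K\lesssim\alpha\lesssim K^{-1/2}$. For single-layer
branches with a smooth activation, we show that the Lipschitz constant has order $\alpha K$ and the
smoothness constant is $O(\sqrt d\,(\alpha K)^2)$. The implied constants depend on neither depth
nor width, and no relation between the two is required. With high probability over the
initialization, the bounds hold at every point of the ball of radius $O(1/(\alpha K))$ around it.
They therefore apply to every optimizer that stays in this ball, however it couples the layers.
At fixed width, the same upper bounds hold for general centered branches, including multi-layer
and attention blocks. The powers of $\alpha K$, the factor $\sqrt d$, the radius and the endpoint
$K^{-1/2}$ are all optimal.
\end{abstract}

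\section{Introduction}
Learning rates for deep models are usually tuned on shallower proxies, so one needs a rule for
carrying them across depths. For a residual network with $K$ branches, two rules are in common
use. CompleteP \citep{dey} multiplies each branch by $1/K$ and keeps the size of normalized
updates fixed. Depth-$\mu$P \citep{yang,bordelon} scales both the branch and the normalized update
by $K^{-1/2}$.

\citet{wong} explain the first rule through the geometry of the loss. With multiplier
$\alpha=\Theta(1/K)$ and fixed width, the loss is Lipschitz and $L$-smooth with constants that do
not depend on $K$. Their proof multiplies the norms of the layer Jacobians. This costs a factor
$e^{C\alpha K}$, which becomes $e^{C\sqrt K}$ under the second rule, and they pose that case as an
open direction. Their constants also depend on the width. We address the following question:
\begin{center}
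\emph{For which residual scalings is the loss uniformly Lipschitz and smooth on the region\\
that training can reach, and how do the constants depend on depth and width?}
\end{center}

At initialization, the $K^{-1/2}$ scale is stable because independent centered branches cancel.
One gradient step destroys this independence, since the update of each layer depends on all later
layers. We show that the cancellation survives every perturbation of size $O(1/(\alpha K))$ per
layer, even one chosen with full knowledge of the initialization.
\textbf{Once parameters are measured in units of $1/(\alpha K)$, the Lipschitz and smoothness
constants are depth-independent for all multipliers up to $K^{-1/2}$. For single-layer branches the
Lipschitz constant is also width-independent, and the worst-case smoothness constant has exact
order $\sqrt d$.} We also bound the dual norm of the gradient from below. Such a bound appears as
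an extra hypothesis in the learning-rate argument of \citet{wong}.

\section{Preliminaries}
\subsection{Settings, Notations and Assumptions}
The hidden space is $H=\R^d$, with inner product $\langle u,v\rangle=u^\top v/d$ and
root-mean-square (RMS) norm $|u|=\|u\|_2/\sqrt d$. Gradients on $H$ refer to this inner product.
The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are unnormalized, $\|\cdot\|_\op$ is the
spectral norm, and $\odot$ is the entrywise product.

\begin{definition}[Residual network]
Let $\Omega$ be a convex subset of a finite-dimensional normed space $P$. For
$W=(W_1,\dots,W_K)\in\Omega^K$, set
\[
y_0=x,\qquad y_k=y_{k-1}+\alpha f_k(y_{k-1},W_k),\qquad \cL(W)=l(y_K).
\]
As in \citet{wong}, $\|W\|_\blk=\max_k\|W_k\|_P$ and $\|\cdot\|_{\blk,*}$ is its dual. We write
$\|\nabla^2\cL(W)\|$ for the supremum of $|\nabla^2\cL(W)[U,V]|$ over
$\|U\|_\blk,\|V\|_\blk\le1$. Given an initialization $W^0$, put
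\[
\rho=\frac1{\alpha K},\qquad \cB_R=\{W\in\Omega^K:\|W-W^0\|_\blk\le R\rho\}.
\]
\end{definition}

Fix a constant $B\ge1$. We combine Assumption~\ref{as:basic} with one of the two branch models
that follow it.

\begin{assumption}[Scale, input and loss]\label{as:basic}
We have $1/(BK)\le\alpha\le B/\sqrt K$ and $|x|\le B$. The function $l$ is $C^2$, with
$|\nabla l|\le B$ and $|\nabla^2l[u,v]|\le B|u||v|$.
\end{assumption}

\begin{assumption}[Single-layer branches]\label{as:single}
The parameters are pairs $(A,c)\in\Omega=P=\R^{d\times d}\times\R^d$, and
$f_k(y,(A,c))=A\sigma(y)+c$ with $\sigma$ acting entrywise.
\begin{itemize}
\item[2.1] $\sigma$ is $C^3$, and $|\sigma(0)|,|\sigma'|,|\sigma''|,|\sigma'''|\le B$.
\item[2.2] $\|(A,c)\|_P=\max\{\|A\|,|c|\}$ for some matrix norm with $\|A\|\ge\|A\|_\op$.
\item[2.3] $W_k^0=(G_k,0)$. The rows of $G_1,\dots,G_K$ are independent, and each row $g$
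satisfies $\E e^{g^\top u}\le e^{|u|^2/2}$ for all $u\in\R^d$.
\end{itemize}
\end{assumption}

\begin{assumption}[General branches]\label{as:general}
Each $f_k:H\times P\to H$ is $C^3$, and $W_1^0,\dots,W_K^0\in\Omega$ are independent. For all $k$,
$y\in H$ and $W_k\in\Omega$:
\begin{itemize}
\item[3.1] $|f_k(0,W_k)|\le B$, $\|\partial_yf_k(y,W_k)\|\le B$ and
$\|\partial_Wf_k(y,W_k)\|\le B(1+|y|)$.
\item[3.2] For every $r$, all second and third derivatives of $f_k$ at $(y,W_k)$ are bounded by a
constant $B_r$ when $|y|\le r$.
\item[3.3] Either all branches are centered, meaning $\E f_k(\cdot,W_k^0)=0$, or $\alpha K\le B$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition 2.1 holds for tanh, GELU, SiLU and softplus, and 2.3 holds for independent $N(0,1/d)$
entries. Condition 2.2 holds for the $(p,\mathrm{mean})\to(q,\mathrm{mean})$ norms of \citet{xu}
whenever $p\le2\le q$. These include the geometries of Muon, of Adam and of row normalization with
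$p\le2$. Assumption~\ref{as:general} allows any norm on $P$. Appendix~\ref{app:examples} verifies
it for MLP and attention blocks.
\end{remark}

\subsection{Related Works}
\paragraph{Norm Geometry and $L$-Smoothness.}
\citet{large} and \citet{wong} obtain depth-independent bounds under inverse-depth scaling.
\citet{xu} study feedforward networks of fixed depth. They prove a width-independent Lipschitz
bound and an $O(\sqrt d)$ smoothness bound in the geometry of Muon. We obtain these same orders in
$d$, uniformly in depth, up to $\alpha\asymp K^{-1/2}$.

\paragraph{The $K^{-1/2}$ Scale.}
That $K^{-1/2}$ is the stability threshold at initialization is known \citep{zhang19,marion}.
For a ReLU architecture and a finite training set, \citet{zhang19} also give perturbed bounds, and
a convergence theorem at width polynomial in depth. Their basic product estimate requires each
diagonal activation matrix to be independent of the later layers. This fails at a general point of
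$\cB_R$. \citet{chizat} and \citet{chaintron} follow a fixed number of gradient steps in regimes
where the infinite-depth limit is an ordinary differential equation. \citet{zhanghayou} prove
width-uniform estimates during training at the scale $K^{-1/2}$, for linear networks.

\paragraph{Pathwise Stability.}
\citet{bayer} use rough paths to prove depth-independent Lipschitz dependence on the weights, for
branches that are linear in the weights and have bounded $C^3$ vector fields. For such branches
at fixed width, the first-order upper bound below is essentially a consequence of their work.
Their constants involve higher derivatives of the vector fields, which grow with $d$ in the RMS
norm, and they do not treat the Hessian. Our proof borrows three classical ideas. Dyadic
approximation with a union bound, as a way to control non-adapted paths, is due to \citet{davie}.
Summing local defects of order $\tau^{1+\varepsilon}$ is the sewing argument
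\citep{gubinelli,feyel}, whose martingale form is due to \citet{le}. Rounding to sparse lattice
vectors is a standard way to cover Euclidean balls in $\ell_\infty$ \citep[cf.][]{schutt}.

\section{Main Theorems}
Fix $R,s\ge1$. Under Assumption~\ref{as:single}, the constant $C$ depends only on $B$, $R$ and
$s$. Under Assumption~\ref{as:general}, it may also depend on $d$ and $(B_r)$. It never depends on
$K$ or $\alpha$.

\subsection{Depth- and Width-Independent Lipschitz Constant}
A unit perturbation of every layer injects $K$ terms of size $\alpha$ into the residual stream.
The natural order of the Lipschitz constant is therefore $\alpha K$. The first theorem shows that
propagation through later layers changes this by only a constant factor.

\begin{theorem}[Lipschitz continuity]\label{thm:lip}
Let Assumption~\ref{as:basic} hold, together with Assumption~\ref{as:single} or~\ref{as:general}.
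For all $K,d\ge1$, with probability at least $1-e^{-sd}$,
\[
\|\nabla\cL(W)\|_{\blk,*}\le C\,\alpha K\,|\nabla l(y_K)|
\]
simultaneously for all $W\in\cB_R$ and all $x,l$ allowed by Assumption~\ref{as:basic}. Hence
\[
|\cL(W^1)-\cL(W^2)|\le CB\,\alpha K\,\|W^1-W^2\|_\blk\qquad(W^1,W^2\in\cB_R).
\]
Under Assumption~\ref{as:single}, on the same event and for the same $W,x,l$, we also have
\[
\|\nabla\cL(W)\|_{\blk,*}\ge C^{-1}\alpha K\,|\nabla l(y_K)|.
\]
\end{theorem}

\subsection{Depth-Independent $L$-Smoothness Theorem}
\begin{theorem}[$L$-smoothness]\label{thm:smooth}
Under the hypotheses of Theorem~\ref{thm:lip}, its event can be chosen so that also
\[
\|\nabla^2\cL(W)\|\le C\sqrt d\,(\alpha K)^2
\]
for all $W\in\cB_R$ and all allowed $x,l$. Hence
\[
\|\nabla\cL(W^1)-\nabla\cL(W^2)\|_{\blk,*}\le C\sqrt d\,(\alpha K)^2\,\|W^1-W^2\|_\blk
\qquad(W^1,W^2\in\cB_R).
\]
\end{theorem}

The upper bounds are uniform in $x$ and $l$, so the resulting Lipschitz and smoothness constants
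also apply to minibatch, empirical and population losses. When $\alpha=\Theta(1/K)$, the radius of
$\cB_R$ is an arbitrary constant, and Assumption~\ref{as:general} needs neither randomness nor
centering. This case recovers the two theorems of \citet{wong} for $C^3$ branches on bounded
parameter domains. Theorem~\ref{thm:sharp}(c) shows that $C^2$ regularity is insufficient at the
scale $K^{-1/2}$.

\paragraph{Consequences for Learning Rate Transfer.}
Work under Assumption~\ref{as:single}, and consider any updates $W^{t+1}=W^t+\eta_tD^t$ with
\[
\|D^t\|_\blk\le1,\qquad \eta_t=\frac{\bar\eta_t}{\alpha K}\ge0,\qquad \sum_t\bar\eta_t\le R.
\]
All iterates lie in $\cB_R$, whatever the number of steps and however the directions are computed.
If $D^t$ is the steepest-descent direction for $\cL$, the two theorems give
\[
\cL(W^{t+1})\le\cL(W^t)-C^{-1}\bar\eta_t\,|\nabla l(y_K)|+\tfrac12C\sqrt d\,\bar\eta_t^2 .
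\]
The coefficients involve neither $K$ nor $\alpha$. The rule $\eta\propto1/(\alpha K)$ is that of
CompleteP at $\alpha=1/K$ and that of Depth-$\mu$P at $\alpha=K^{-1/2}$.

\subsection{Optimality}
\begin{theorem}[Sharpness]\label{thm:sharp}
Each of the following holds for every realization of the initialization, with a suitable input and
loss as in Assumption~\ref{as:basic}.
\begin{itemize}
\item[(a)] Take Assumption~\ref{as:single} with $\sigma=1-\cos$ and the spectral norm. For all
$d\ge1$, $K\ge2$ and $\alpha>0$,
\[
\sup_{W\in\cB_R}\|\nabla^2\cL(W)\|\ge\tfrac R8\sqrt d\,(\alpha K)^2 .
\]
\item[(b)] There is a centered branch satisfying Assumption~\ref{as:general}, with $d=2$, that has
the following property. For all $K\ge5$, $\alpha>0$ and $r\in[0,1]$, some $W$ with
$\|W-W^0\|_\blk\le r$ has $\|\nabla\cL(W)\|_{\blk,*}\ge S$ and $\|\nabla^2\cL(W)\|\ge S^2$, where
\[
S=\alpha K\Bigl(1+\tfrac14(K-1)(\alpha^2+\alpha r)\Bigr).
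\]
\item[(c)] There is a centered $C^2$ branch, with $d=1$ and with bounded first and second
derivatives on $H\times\Omega$, such that for $\alpha=K^{-1/2}$ and $K\ge2$,
\[
\sup_{W\in\cB_1}\|\nabla^2\cL(W)\|\ge\tfrac18K^{1/4}(\alpha K)^2 .
\]
\end{itemize}
\end{theorem}

By (b), bounds of order $\alpha K$ and $(\alpha K)^2$ on a ball of radius $r\le1$ require both
$\alpha=O(K^{-1/2})$ and $r=O(1/(\alpha K))$.

\subsection{Proof Sketch}
\paragraph{(i) Noise plus an arbitrary drift.}
On $\cB_R$, each layer adds a centered term of size $O(K^{-1/2})$ that comes from the
initialization, and a term of size $O(1/K)$ that comes from the perturbation. The second term may
depend on later layers, so martingale inequalities do not apply to the true trajectory.

\paragraph{(ii) Short lists of predictors.}
On each dyadic interval of $\tau K$ layers we prepare $(e/\tau)^{O(d)}$ paths that do not look
ahead. Martingale bounds hold for all of them at once, at a cost of $\sqrt{\tau\log(e/\tau)}$ that
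is free of $d$. Suppose the true path stays within $\tau^{4/5}$ of a listed path. Then changing
from one scale to the next creates an error $O(\tau^{6/5})$ per interval, which is summable over
intervals and scales. An induction over layers closes the argument (Lemma~\ref{lem:stable}).

\paragraph{(iii) Predicting every coordinate.}
The Jacobian contains $\mathrm{Diag}(\sigma'(y_k))$. To approximate it in operator norm, we must
approximate $y_k$ in $\ell_\infty$, and a direct comparison of norms loses $\sqrt d$. We show that
the large coordinates of the prediction error can be described, over all finer scales together,
with $O(d)$ bits. Adding this description to the lists removes the loss (Lemma~\ref{lem:sup}).

\paragraph{(iv) Directional derivatives.}
The first and second directional derivatives satisfy recursions of the form in (i), with
coefficients that have already been predicted. Two more applications of Lemma~\ref{lem:stable}
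bound them. The factor $\sqrt d$ enters only through $|v\odot w|\le\sqrt d\,|v||w|$.

\section{Conclusion}
The smoothness account of depth scaling extends from $\alpha\asymp1/K$ to all multipliers up to
$K^{-1/2}$, on the largest possible ball around a centered initialization. For single-layer
branches it holds at every width and depth, with optimal dependence on both.

Three limitations remain. The constants are large, and we have not optimized them. For multi-layer
branches we prove uniformity in depth only. Finally, as in \citet{wong}, the bounds concern the
descent inequality and do not show that the rate minimizing the final loss converges with depth.
In particular, they do not exclude the drift of that rate reported for multi-layer branches at the
scale $K^{-1/2}$ \citep{dey,zheng}.

\appendix
\section{Proof of the Main Theorems}
We prove Theorems~\ref{thm:lip} and~\ref{thm:smooth} when $K$ is a power of two. For general $K$,
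prepend fewer than $K$ identity layers, on which all noise and error terms are zero, and keep the
values of $\alpha$ and $\rho$. This at most doubles the number of layers, so it changes only the
constants. Let $\cG_k$ be the $\sigma$-field generated by $W_1^0,\dots,W_k^0$.

\subsection{Predictors and Martingale Estimates}
A \emph{dyadic interval} is a set of integers $I=(a,b]\subseteq(0,K]$ such that $b-a$ is a power
of two dividing $a$. Its \emph{size} is $\tau=(b-a)/K$, and its \emph{parent} is the dyadic
interval of size $2\tau$ containing it. Put $m_\tau=\log(e/\tau)$. Note that
$\sqrt{\tau m_\tau}=O(\tau^{2/5})$.

\begin{definition}[Schemes and tracking]
Let $Y$ be a finite-dimensional normed space. A \emph{predictor} on $I=(a,b]$ is a sequence
$(\tilde\zeta_k)_{a\le k\le b}$ of $Y$-valued random variables with $\tilde\zeta_k$ measurable for
$\cG_k$. A \emph{$\kappa$-scheme} assigns to every dyadic interval a nonempty list of at most
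$e^{\kappa dm_\tau}$ predictors, indexed by a nonrandom set. At a given outcome, the scheme
\emph{tracks} a sequence $\zeta_0,\dots,\zeta_K\in Y$ if the list of every dyadic $I=(a,b]$
contains a predictor with
\[
\max_{a\le k\le b}\|\zeta_k-\tilde\zeta_k\|\le\kappa\tau^{4/5}.
\]
\end{definition}

The tracked sequence and the choice of predictor may depend on the whole outcome. The product of a
$\kappa$-scheme and a $\kappa'$-scheme is a $(\kappa+\kappa')$-scheme for the sum norm, and it
tracks all pairs of tracked sequences.

We will use the following union bound. Suppose that each dyadic interval carries at most
$e^{\kappa dm_\tau}$ bad events, each of probability at most $e^{-(\kappa+s+2)dm_\tau}$. There are
$2^j$ intervals of size $2^{-j}$, so some bad event occurs with probability at most
\begin{equation}\label{eq:union}
\sum_{j\ge0}2^je^{-(s+2)d(1+j\log2)}\le2e^{-(s+2)d}\le e^{-sd}.
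\end{equation}
We also use a $1/2$-net of the unit sphere of $H$ with at most $5^d$ points. The supremum of any
seminorm over the sphere is at most twice its maximum over this net.

Call a random vector $X\in H$ \emph{$\nu$-small} if
$\E e^{\langle u,X\rangle}\le\exp(\nu^2|u|^2/(2dK))$ for all $u\in H$.

\begin{lemma}[Maximal inequality]\label{lem:mart}
Let $I=(a,b]$ have size $\tau$. For $i\in I$, let $X_i$ be $\cG_i$-measurable and $\nu$-small
conditionally on $\cG_{i-1}$. Then, for $t\ge1$,
\[
\PP\Bigl(\max_{k\in I}\Bigl|\sum_{i=a+1}^kX_i\Bigr|>5\nu\sqrt{\tau t}\Bigr)\le e^{-td}.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $u$. By the maximal inequality for the exponential supermartingale, the partial
sums of $\langle u,X_i\rangle$ exceed $\theta$ with probability at most
$\exp(-d\theta^2/(2\nu^2\tau))$. Take $\theta=\frac52\nu\sqrt{\tau t}$ and let $u$ range over the
net. The total probability is at most $5^de^{-25td/8}\le e^{-td}$.
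\end{proof}

Under Assumptions~\ref{as:basic} and~\ref{as:single}, independence of the rows gives
$\E e^{\langle u,\alpha G_kv\rangle}\le\exp(\alpha^2|u|^2|v|^2/(2d))$. Thus $\alpha G_kv$ is
$B|v|$-small. Put $\Gamma_I=\alpha\sum_{i\in I}G_i$. Applying Lemma~\ref{lem:mart}, with $3t$ in
place of $t$, to each $v$ in the net yields
\begin{equation}\label{eq:op}
\PP\bigl(\|\Gamma_I\|_\op>18B\sqrt{\tau t}\bigr)\le e^{-td}\qquad(t\ge1).
\end{equation}

\subsection{Stability Under Arbitrary Drifts}
For $\xi=(z,\zeta)$ and $\xi'=(z',\zeta')$ in $H\times Y$, write
\[
D(\xi,\xi')=|z-z'|+(1+|z|+|z'|)\,\|\zeta-\zeta'\|.
\]

\begin{lemma}[Stability]\label{lem:stable}
Let $\kappa,s\ge1$ and fix a $\kappa$-scheme in $Y$. Let $F_k:H\times Y\to H$ be random maps, with
$F_k$ determined by $W_k^0$, that satisfy:
\begin{itemize}
\item[(F1)] For nonrandom $\xi,\xi'$, the vector $F_k(\xi)$ is $\kappa(1+|z|)$-small and
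$F_k(\xi)-F_k(\xi')$ is $\kappa D(\xi,\xi')$-small.
\item[(F2)] For all $\xi,\xi'$ we have $|F_k(\xi)|\le\Lambda_k(1+|z|)$ and
$|F_k(\xi)-F_k(\xi')|\le\Lambda_kD(\xi,\xi')$, where
$\PP(\Lambda_k>\kappa\sqrt{t/K})\le e^{-td}$ for $t\ge1$.
\end{itemize}
Call $z_0,\dots,z_K\in H$ \emph{admissible} if $|z_0|\le\kappa$ and, for some tracked sequence
$\zeta$,
\[
z_k=z_{k-1}+F_k(z_{k-1},\zeta_{k-1})+e_k,\qquad |e_k|\le\kappa(1+|z_{k-1}|)/K .
\]
Then there are $C=C(\kappa,s)$ and a $C$-scheme in $H$ whose predictors have the form
\begin{equation}\label{eq:euler}
\tilde z_k=p+\sum_{i=a+1}^kF_i(p,\tilde\zeta_{i-1}),\qquad p\in H\text{ nonrandom},
\end{equation}
such that the following holds with probability at least $1-e^{-sd}$. Every admissible $z$ is
tracked by this scheme, satisfies $\max_k|z_k|\le C$, and satisfies $|z_k-z_a|\le C\tau^{2/5}$ for
all dyadic $I=(a,b]$ and $k\in I$.
\end{lemma}

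\begin{proof}
\emph{Stage 1: the lists.}
Let $\tau_0$ be a power of $1/2$, to be chosen in terms of $\kappa$ and $s$. Call the dyadic
intervals of size $\tau_0$ \emph{windows}, and number them $n=0,1,\dots$ from the left. If $I$ lies
in window $n$, put $M_I=2^n\kappa$. Let $\mathcal N_I$ be an $M_I\tau$-net of the ball
$\{|z|\le2M_I\}$, contained in that ball, with at most $(5/\tau)^d$ points. If $I$ has size greater
than $\tau_0$, put $M_I=1$ and $\mathcal N_I=\{0\}$.

Each $p\in\mathcal N_I$ and each $\tilde\zeta$ on the given list of $I$ define $\tilde z$ by
\eqref{eq:euler}. We call $\tilde\xi=(\tilde z,\tilde\zeta)$ a \emph{listed path} on $I$. There are
at most $e^{(\kappa+2)dm_\tau}$ of them, and each is adapted to $(\cG_k)$.

\emph{Stage 2: the event.}
Put $\lambda_\tau=15\kappa\sqrt{(2\kappa+s+8)\,\tau m_\tau}$, which does not depend on $\tau_0$. We
require the following for every dyadic $I=(a,b]$.
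\begin{itemize}
\item[(E1)] Every listed path on $I$ satisfies $\max_k|\tilde z_k-p|\le M_I\lambda_\tau$.
\item[(E2)] Every listed path $\tilde\xi$ on $I$ satisfies
\[
\max_{k\in I}\Bigl|\sum_{i=a+1}^k\bigl(F_i(\tilde\xi_{i-1})-F_i(\xi'_{i-1})\bigr)
\mathbf 1\{D(\tilde\xi_{i-1},\xi'_{i-1})\le\nu\}\Bigr|\le\nu\lambda_\tau
\]
in both of these cases:
(a) $\xi'_i=(p,\tilde\zeta_i)$ and $\nu=M_I\lambda_\tau$;
(b) $\xi'$ is any listed path on the parent of $I$, and $\nu=24\kappa M_I\tau^{4/5}$.
\item[(E3)] If $I=\{k\}$, then $\Lambda_k\le\lambda_{1/K}$.
\end{itemize}
The map $F_i$ is independent of $\cG_{i-1}$, while its arguments and the indicator are
$\cG_{i-1}$-measurable. By (F1), the summands are conditionally $3\kappa M_I$-small in (E1) and
conditionally $\kappa\nu$-small in (E2). Each interval carries at most $e^{(2\kappa+6)dm_\tau}$
conditions. Apply Lemma~\ref{lem:mart} and (F2) with $t=(2\kappa+s+8)m_\tau$. By \eqref{eq:union},
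all conditions hold with probability at least $1-e^{-sd}$. Fix such an outcome. The rest of the
proof is deterministic.

\emph{Stage 3: induction within a window.}
Suppose $K\ge1/\tau_0$. Let $z$ be admissible, and write $\xi_k=(z_k,\zeta_k)$. Consider window
$n$, put $M=2^n\kappa$, and suppose that $|z|\le M$ at its left endpoint. For a dyadic $I=(a,b]$ in
the window with $|z_a|\le2M$, select $p^I\in\mathcal N_I$ within $M\tau$ of $z_a$. Select also a
predictor $\tilde\zeta^I$ within $\kappa\tau^{4/5}$ of $\zeta$ on $[a,b]$. These define a listed
path $\tilde\xi^I=(\tilde z^I,\tilde\zeta^I)$. We prove by induction on $k$, from the left endpoint
of the window to the right one, that
\begin{equation}\label{eq:ind}
|z_k|\le2M,\qquad |z_k-\tilde z^I_k|\le M\tau^{4/5}
\quad\text{for all dyadic $I=(a,b]$ in the window with $a\le k\le b$.}
\end{equation}
When $a=k$, the second inequality follows from the first and the choice of $p^I$. In particular,
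\eqref{eq:ind} holds at the left endpoint.

Assume \eqref{eq:ind} at all earlier indices, and let $I\ni k$. Let $I'\subseteq I$ be dyadic of
size $\tau'$, and let $i\in I'$ with $i\le k$. By the induction hypothesis, the selected paths have
$z$-components of norm at most $3M$ at index $i-1$. Hence
\begin{equation}\label{eq:close}
D(\xi_{i-1},\tilde\xi^{I'}_{i-1})\le7\kappa M\tau'^{4/5},\qquad
D(\tilde\xi^{I'}_{i-1},\tilde\xi^{\mathrm{par}(I')}_{i-1})
\le(3M+7M\cdot3\kappa)\tau'^{4/5}\le24\kappa M\tau'^{4/5},
\end{equation}
where the second bound is for $I'\ne I$ and $\mathrm{par}(I')$ denotes the parent. For each $i$,
telescope along the chain of dyadic intervals from $I$ down to $\{i\}$:
\begin{align*}
\sum_{i=a+1}^k\bigl(F_i(\xi_{i-1})-F_i(\tilde\xi^I_{i-1})\bigr)
={}&\sum_{I'\subsetneq I}\ \sum_{i\in I',\,i\le k}
\bigl(F_i(\tilde\xi^{I'}_{i-1})-F_i(\tilde\xi^{\mathrm{par}(I')}_{i-1})\bigr)\\
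&+\sum_{i=a+1}^k\bigl(F_i(\xi_{i-1})-F_i(\tilde\xi^{\{i\}}_{i-1})\bigr).
\end{align*}
By \eqref{eq:close}, the indicators in (E2)(b) equal one for the terms that appear. So the inner
sum for $I'$ has norm at most $24\kappa M\tau'^{4/5}\lambda_{\tau'}$, and there are $\tau/\tau'$
intervals of size $\tau'$. By (E3) and \eqref{eq:close}, each term of the last sum obeys the same
bound with $\tau'=1/K$. The left side therefore has norm at most
\[
48\kappa M\tau\sum_{j\ge0}2^{j/5}\lambda_{2^{-j}}=:c_1M\tau,
\]
where $c_1<\infty$ depends only on $\kappa$ and $s$. Next, (E1) shows that the indicators in
(E2)(a) equal one, so
\[
\Bigl|\sum_{i=a+1}^k\bigl(F_i(\tilde\xi^I_{i-1})-F_i(p^I,\tilde\zeta^I_{i-1})\bigr)\Bigr|
\le M\lambda_\tau^2 .
\]
Finally, $\sum_{i=a+1}^k|e_i|\le3\kappa M\tau$ and $|z_a-p^I|\le M\tau$. Adding these estimates
gives
\[
|z_k-\tilde z_k^I|\le M\bigl((c_1+3\kappa+1)\tau+\lambda_\tau^2\bigr).
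\]
Choose $\tau_0$ so that, for all $\tau\le\tau_0$,
\[
(c_1+3\kappa+1)\tau+\lambda_\tau^2\le\tau^{4/5},\qquad \tau+\lambda_\tau+\tau^{4/5}\le1 .
\]
This proves the second inequality of \eqref{eq:ind} for all $I\ni k$. Taking $I$ to be the window
and using (E1) gives $|z_k|\le M(1+\tau_0+\lambda_{\tau_0}+\tau_0^{4/5})\le2M$. The induction is
complete.

\emph{Stage 4: conclusion.}
The bound $2M$ at the end of one window is the starting hypothesis for the next. Hence
$\max_k|z_k|\le2^{1/\tau_0}\kappa$. If $K<1/\tau_0$ there are no windows. In that case (E3) gives
$1+|z_k|\le(1+\lambda_{1/K}+\kappa)(1+|z_{k-1}|)$, which again bounds $\max_k|z_k|$ in terms of
$\kappa$ and $s$.

On intervals of size at most $\tau_0$, tracking is \eqref{eq:ind}. On larger intervals, $z$ and
$\tilde z$ are both bounded, the latter by (E1), so tracking holds after increasing $C$. Lastly,
\[
|z_k-z_a|\le|z_k-\tilde z_k|+|\tilde z_k-p|+|p-z_a|=O(\tau^{2/5})
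\]
by tracking and (E1).
\end{proof}

\subsection{Tracking Every Coordinate}
\begin{lemma}[From RMS to $\ell_\infty$]\label{lem:sup}
Let Assumptions~\ref{as:basic} and~\ref{as:single} hold, and let $\kappa,s\ge1$. There are
$C=C(B,\kappa,s)$ and a $C$-scheme in $(\R^d,\|\cdot\|_\infty)$ that, with probability at least
$1-e^{-sd}$, tracks every sequence $y$ with the following property. For each dyadic $I=(a,b]$ there
is $p_I\in H$ such that
\begin{equation}\label{eq:reg}
|y_a|\le\kappa,\quad \max_{k\in I}|y_k-y_a|\le\kappa\tau^{2/5},\quad
|y_a-p_I|\le\kappa\tau^{4/5},\quad |y_b-p_I-\Gamma_I\sigma(p_I)|\le\kappa\tau^{4/5}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Stage 1: the event.}
On $\R^{Nd}$ define the norm
\[
\|X\|_\diamond=\min\{\|X'\|_\infty+d^{-1/2}\|X''\|_2:\ X=X'+X''\}.
\]
Given a dyadic $I''$ and a dyadic size $\tau'$ no larger than its own, let
$(\Gamma_{I'}u)_{I'}\in\R^{Nd}$ be the stack of the vectors $\Gamma_{I'}u$ over the $N$ dyadic
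intervals $I'\subseteq I''$ of size $\tau'$. We claim that, with probability at least $1-e^{-sd}$,
\begin{equation}\label{eq:split}
\|\Gamma_I\|_\op\le C\tau^{2/5},\qquad
\|(\Gamma_{I'}u)_{I'}\|_\diamond\le C\tau'^{2/5}|u|
\qquad\text{for all }I,\ I'',\ \tau'\text{ and }u\in H.
\end{equation}

Fix a unit vector $u$, and put $X=(\Gamma_{I'}u)_{I'}/(B\sqrt{\tau'})$. By 2.3, the entries of $X$
are independent and satisfy $\PP(|X_i|>r)\le2e^{-r^2/2}$. With $\theta=\sqrt{2\log(2N)}$,
\[
\E\exp\bigl(\tfrac14(|X_i|-\theta)_+^2\bigr)
\le1+\int_0^\infty\frac r2\,e^{r^2/4}\cdot2e^{-\theta^2/2}e^{-r^2/2}\,dr=1+\frac1N .
\]
Multiplying over the $Nd$ entries and using Markov's inequality, we get
$\sum_i(|X_i|-\theta)_+^2\le4(1+t)d$ with probability at least $1-e^{-td}$. Clipping the entries at
$\pm\theta$ then gives $\|X\|_\diamond\le\theta+2\sqrt{1+t}$. Also $\theta\le\sqrt{2m_{\tau'}}$,
because $N\le1/\tau'$.

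Let $u$ range over the net, and attach these $5^d$ events to the leftmost $I'$. An interval of size
$\tau'$ lies in at most $1+\log_2(1/\tau')\le e^{m_{\tau'}}$ dyadic intervals $I''$. Together with
its own event from \eqref{eq:op}, it therefore carries at most $e^{4dm_{\tau'}}$ events. Take
$t=(s+6)m_{\tau'}$ and apply \eqref{eq:union}. Since $u\mapsto\|(\Gamma_{I'}u)_{I'}\|_\diamond$ is
a seminorm, the bound extends from the net to all $u$. This proves \eqref{eq:split}.

\emph{Stage 2: increments of the prediction error.}
Fix an outcome satisfying \eqref{eq:split} and a sequence satisfying \eqref{eq:reg}. Since $\sigma$
is Lipschitz, every dyadic $I'=(a',b']$ satisfies
\begin{equation}\label{eq:rem}
|y_{b'}-y_{a'}-\Gamma_{I'}\sigma(y_{a'})|\le C\tau'^{4/5}.
\end{equation}
Fix $I=(a,b]$ of size $\tau$. Round each coordinate of $y_a$ toward zero to obtain
$p\in\tau\mathbb Z^d$, and define
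\[
\Delta_k=y_k-y_a-\alpha\sum_{i=a+1}^kG_i\sigma(p)\qquad(a\le k\le b).
\]
Let $I'=(a',b']\subseteq I$ be dyadic of size $\tau'=2^{-j}\tau$. Let $I''=(a'',b'']$ be the dyadic
interval of size $2^{-\lfloor j/2\rfloor}\tau$ that contains it. Then
\begin{equation}\label{eq:three}
\Delta_{b'}-\Delta_{a'}
=\bigl[y_{b'}-y_{a'}-\Gamma_{I'}\sigma(y_{a'})\bigr]
+\Gamma_{I'}\bigl[\sigma(y_{a'})-\sigma(y_{a''})\bigr]
+\Gamma_{I'}\bigl[\sigma(y_{a''})-\sigma(p)\bigr].
\end{equation}
For fixed $j$, stack these $2^j$ increments into a vector $Z_j\in\R^{2^jd}$.

By \eqref{eq:rem}, the first term of \eqref{eq:three} has RMS norm at most $C\tau^{4/5}2^{-4j/5}$.
By \eqref{eq:reg} and \eqref{eq:split}, the second has RMS norm at most
\[
C(2^{-j}\tau)^{2/5}(2^{-j/2}\tau)^{2/5}=C\tau^{4/5}2^{-3j/5}.
\]
The stack of the first two terms thus has squared Euclidean norm at most
$C2^jd\,\tau^{8/5}2^{-6j/5}=Cd\,\tau^{8/5}2^{-j/5}$.

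In the third term, the vector $u=\sigma(y_{a''})-\sigma(p)$ is the same for all $I'\subseteq I''$,
and $|u|\le C\tau^{2/5}$. Apply the second bound of \eqref{eq:split} on each of the at most
$2^{j/2}$ intervals $I''$. The stack of the third terms splits into two parts. One has
$\ell_\infty$ norm at most $C\tau^{4/5}2^{-2j/5}$. The other has squared Euclidean norm at most
$C2^{j/2}d\,\tau^{8/5}2^{-4j/5}=Cd\,\tau^{8/5}2^{-3j/10}$.

Put $\varepsilon_j=\tau^{4/5}2^{-j/20}$. We have shown that, for some $C_1=C_1(B,\kappa,s)$,
\[
Z_j=Z_j'+Z_j'',\qquad \|Z_j'\|_\infty\le C_1\varepsilon_j,\qquad
\|Z_j''\|_2^2\le C_1d\,2^{-j/10}\varepsilon_j^2 .
\]

\emph{Stage 3: rounding.}
Round each coordinate of $Z_j''/\varepsilon_j$ toward zero to obtain $q_j\in\mathbb Z^{2^jd}$.
Since its entries are integers,
\begin{equation}\label{eq:q}
\|q_j\|_1\le\|q_j\|_2^2\le C_1d\,2^{-j/10},\qquad
\|Z_j-\varepsilon_jq_j\|_\infty\le(C_1+1)\varepsilon_j .
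\end{equation}
Let $q_{I'}\in\mathbb Z^d$ be the part of $q_j$ that belongs to $I'$, and write $j(I')=j$. The
binary expansion of $k-a$ partitions $(a,k]$ into a family $\mathcal D_k$ of dyadic intervals of
distinct sizes. Define
\begin{equation}\label{eq:pred}
\tilde y_k=p+\alpha\sum_{i=a+1}^kG_i\sigma(p)+\sum_{I'\in\mathcal D_k}\varepsilon_{j(I')}\,q_{I'} .
\end{equation}
The vector $\Delta_k$ is the sum of the increments \eqref{eq:three} over $\mathcal D_k$. Therefore
\[
\|y_k-\tilde y_k\|_\infty\le\tau+(C_1+1)\sum_{j\ge0}\varepsilon_j\le C\tau^{4/5}.
\]

\emph{Stage 4: counting.}
Let the list of $I$ consist of all sequences \eqref{eq:pred} with nonrandom $p\in\tau\mathbb Z^d$
and $q_j\in\mathbb Z^{2^jd}$, subject to $\|p\|_1\le\kappa d$ and
$\|q_j\|_1\le C_1d\,2^{-j/10}$. Each is a predictor. By \eqref{eq:reg} and \eqref{eq:q}, the list
contains the choice made above. For $0<\mu<1$,
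\[
\#\{q\in\mathbb Z^n:\|q\|_1\le Q\}\le\mu^{-Q}\sum_{q\in\mathbb Z^n}\mu^{\|q\|_1}
=\mu^{-Q}\Bigl(\frac{1+\mu}{1-\mu}\Bigr)^n .
\]
Taking $\mu=e^{-\tau}$ shows that there are at most $e^{\kappa d}(3/\tau)^d$ choices of $p$. Taking
$\mu=4^{-j-1}$ shows that the logarithm of the number of choices of $q_j$ is at most
$2C_1d(j+1)2^{-j/10}+d\,2^{-j}$. The sum over $j$ is $O(d)$, so the list has at most
$e^{Cdm_\tau}$ members.
\end{proof}

\subsection{Forward and First-Order Directional Derivative Bounds}
From now on, $C$ follows the convention of Section~3. Every application of
Lemmas~\ref{lem:stable} and~\ref{lem:sup} uses $s+2$ in place of $s$.

Call $\phi:H\times Y\to H$ \emph{regular} if $|\phi(\xi)|\le C(1+|z|)$ and
$|\phi(\xi)-\phi(\xi')|\le CD(\xi,\xi')$. Conditions (F1) and (F2) hold in two situations.
\begin{itemize}
\item Under Assumption~\ref{as:single}, they hold for $F_k=\alpha G_k\phi$ with $\phi$ nonrandom
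and regular. Indeed, $\alpha G_kv$ is $B|v|$-small, and \eqref{eq:op} controls
$\Lambda_k=C\alpha\|G_k\|_\op$. The resulting $\kappa$ does not depend on $d$.
\item Under Assumption~\ref{as:general}, they hold for $F_k=\alpha\phi_k$, where $\phi_k$ is
determined by $W_k^0$, has mean zero, and is regular with a nonrandom constant. Hoeffding's lemma
and $\alpha\le B/\sqrt K$ give (F1) with $\kappa=O(\sqrt d)$, and (F2) holds with
$\Lambda_k=C\alpha$.
\end{itemize}

For $W\in\cB_R$, split $f_k(\cdot,W_k)=g_k+r_k$, where
\[
g_k(y)=f_k(y,W_k^0)-\E f_k(y,W_k^0).
\]
Under Assumption~\ref{as:single}, the rows of $G_k$ have mean zero by 2.3. So $g_k=G_k\sigma$ and
$r_k=(A_k-G_k)\sigma+c_k$. In both models,
\begin{equation}\label{eq:r}
\alpha|r_k(y)|\le\frac{C(1+|y|)}K,\qquad
\alpha\|\partial r_k(y)\|\le\frac CK,\qquad
\alpha\|\partial^2r_k(y)\|\le\frac{C\sqrt d}K .
\end{equation}
The first bound is global, and the other two hold on each fixed ball of $H$. Under
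Assumption~\ref{as:single}, they follow from $\alpha\|W_k-W_k^0\|_P\le R/K$ and
\begin{equation}\label{eq:had}
|v\odot w|\le\|v\|_\infty|w|\le\sqrt d\,|v||w| .
\end{equation}
Under Assumption~\ref{as:general}, $r_k$ is the sum of $f_k(\cdot,W_k)-f_k(\cdot,W_k^0)$ and
$\E f_k(\cdot,W_k^0)$. The mean value theorem in $W_k$, with 3.1 and 3.2, bounds the first part. By
3.3, either the second part vanishes or $\alpha\le B/K$, in which case 3.1 and 3.2 bound it.

\paragraph{Forward pass.}
We have $y_k=y_{k-1}+\alpha g_k(y_{k-1})+\alpha r_k(y_{k-1})$. Apply Lemma~\ref{lem:stable} with
$Y=\{0\}$ and $F_k=\alpha g_k$. By \eqref{eq:r}, the forward pass is admissible for every
$W\in\cB_R$ and $|x|\le B$. On a single event, all these passes satisfy $|y_k|\le C_y$ and are
tracked in the RMS norm.

They are also tracked by a $C$-scheme in $\|\cdot\|_\infty$. Under Assumption~\ref{as:general},
this follows from $\|y\|_\infty\le\sqrt d\,|y|$. Under Assumption~\ref{as:single}, the conclusions
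of Lemma~\ref{lem:stable}, with \eqref{eq:euler} evaluated at $k=a$ and $k=b$, give \eqref{eq:reg}.
So Lemma~\ref{lem:sup} applies.

\paragraph{First derivatives.}
For $\|U\|_\blk\le1$, put $v_k=\rho\,\partial_Wy_k[U]$. Then $v_0=0$. Since $\alpha\rho=1/K$,
\begin{equation}\label{eq:v}
v_k=v_{k-1}+\alpha\,\partial g_k\,v_{k-1}
+\Bigl\{\alpha\,\partial r_k\,v_{k-1}+\tfrac1K\partial_Wf_k[U_k]\Bigr\},
\end{equation}
with all derivatives evaluated at $y_{k-1}$ and $W_k$. By \eqref{eq:r} and $|y_{k-1}|\le C_y$, the
term in braces has norm at most $C(1+|v_{k-1}|)/K$.

Under Assumption~\ref{as:single}, set $\hat y=y$. Under Assumption~\ref{as:general}, let $\hat y$
be the projection of $y$ onto the ball $\{|y|\le C_y\}$. Take $Y=(\R^d,\|\cdot\|_\infty)$ and
\[
F^1_k(z,y)=\alpha\,\partial g_k(\hat y)\,z .
\]
Under Assumption~\ref{as:single}, this equals $\alpha G_k\phi$ with $\phi=\sigma'(y)\odot z$. This
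map is regular, because $|\phi|\le B|z|$ and
\[
|\sigma'(y)\odot z-\sigma'(y')\odot z'|\le B|z-z'|+B|z|\,\|y-y'\|_\infty .
\]
Under Assumption~\ref{as:general}, $\partial g_k(\hat y)z$ is regular by 3.1 and 3.2. It has mean
zero by differentiation under the expectation.

Apply Lemma~\ref{lem:stable} with the $\ell_\infty$ scheme for $y$. Every sequence \eqref{eq:v} is
admissible. Hence, simultaneously for all $W$, $x$ and $U$,
\begin{equation}\label{eq:vb}
\max_k|v_k|\le C_v,
\end{equation}
and a single $C$-scheme tracks all these sequences in the RMS norm.

\subsection{Second-Order Directional Derivative Bound}
For $\|U\|_\blk,\|V\|_\blk\le1$, put $w_k=\rho\,\partial_Wy_k[V]$ and
$h_k=\rho^2\,\partial_W^2y_k[U,V]$. The conclusions for $v$ also apply to $w$. We have $h_0=0$ and
\begin{equation}\label{eq:h}
h_k=h_{k-1}+\alpha\,\partial g_k\,h_{k-1}+\alpha\,\partial^2g_k[v_{k-1},w_{k-1}]+E_k,
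\end{equation}
where
\begin{align*}
E_k={}&\alpha\,\partial r_k\,h_{k-1}+\alpha\,\partial^2r_k[v_{k-1},w_{k-1}]\\
&+\tfrac1K\bigl(\partial_y\partial_Wf_k[v_{k-1},V_k]+\partial_y\partial_Wf_k[w_{k-1},U_k]
+\rho\,\partial_W^2f_k[U_k,V_k]\bigr).
\end{align*}
Under Assumption~\ref{as:single}, $\|\partial_y\partial_Wf_k\|\le B$ and $\partial_W^2f_k=0$. Under
Assumption~\ref{as:general}, both are bounded by 3.2. Together with \eqref{eq:r}, \eqref{eq:vb} and
$\rho\le B$, this gives
\[
|E_k|\le C\bigl(|h_{k-1}|+\sqrt d\bigr)/K .
\]

Let $\pi$ be the projection onto the ball $\{|v|\le C_v\}$, which is $1$-Lipschitz. Give
$Y=(\R^d)^3$ the norm $\|y\|_\infty+|v|+|w|$, and define
\[
F^2_k\bigl(z,(y,v,w)\bigr)
=\alpha\,\partial g_k(\hat y)\,z+\alpha\,d^{-1/2}\,\partial^2g_k(\hat y)[\pi v,\pi w].
\]
Under Assumption~\ref{as:single}, this equals $\alpha G_k\phi$ with
\[
\phi=\sigma'(y)\odot z+d^{-1/2}\sigma''(y)\odot\pi v\odot\pi w .
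\]
By \eqref{eq:had}, the second term has norm at most $BC_v^2$. It is $BC_v^2$-Lipschitz in $y$ for
$\|\cdot\|_\infty$, and $BC_v$-Lipschitz in each of $v$ and $w$. So $\phi$ is regular with a
constant free of $d$. Under Assumption~\ref{as:general}, $F^2_k/\alpha$ has mean zero and is
regular by 3.2.

The product of the three schemes already constructed tracks $(y,v,w)$. Along these sequences the
projections act as the identity, so \eqref{eq:h} shows that $z=h/\sqrt d$ is admissible.
Lemma~\ref{lem:stable} gives, simultaneously for all $W$, $x$, $U$ and $V$,
\begin{equation}\label{eq:hb}
\max_k|h_k|\le C\sqrt d .
\end{equation}

\subsection{Proof of the Theorems}
\begin{proof}[Proof of Theorems~\ref{thm:lip} and~\ref{thm:smooth}]
By the chain rule,
\begin{equation}\label{eq:chain}
\rho\,\nabla\cL[U]=\langle\nabla l(y_K),v_K\rangle,\qquad
\rho^2\,\nabla^2\cL[U,V]=\nabla^2l(y_K)[v_K,w_K]+\langle\nabla l(y_K),h_K\rangle .
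\end{equation}
The two upper bounds follow from \eqref{eq:vb} and \eqref{eq:hb}. Integrating along segments of the
convex set $\cB_R$ gives the statements about $W^1$ and $W^2$.

For the lower bound, work under Assumption~\ref{as:single} and write
$J_{i,k}=\partial y_k/\partial y_i$. Let $(a,K]$ be a dyadic interval of size $\tau_1\le1/2$. It
contains no prepended layer. Apply Lemma~\ref{lem:stable} with $F_k=F_k^1$ for $k>a$ and $F_k=0$
for $k\le a$. For any unit vector $u$, the sequence equal to $u$ for $k\le a$ and to $J_{a,k}u$ for
$k>a$ is admissible. Hence
\[
\|J_{a,k}-\mathrm{Id}\|_\op\le C\tau_1^{2/5}\qquad(a<k\le K),
\]
with $C$ independent of $\tau_1$. Fix $\tau_1$ so that the right side is at most $1/5$. Then
$J_{k,K}=J_{a,K}J_{a,k}^{-1}$ satisfies $\|J_{k,K}-\mathrm{Id}\|_\op\le1/2$.

We may assume $\nabla l(y_K)\ne0$. Let $u=\nabla l(y_K)/|\nabla l(y_K)|$, and take $U_k=(0,u)$ for
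$k>a$ and $U_k=0$ otherwise. Then
\[
\nabla\cL[U]=\alpha\sum_{k>a}\langle\nabla l(y_K),J_{k,K}u\rangle
\ge\tfrac12\tau_1\,\alpha K\,|\nabla l(y_K)| .
\]
If $K<1/\tau_1$, perturbing the last bias alone gives
$\nabla\cL[U]=\alpha|\nabla l(y_K)|\ge\tau_1\alpha K|\nabla l(y_K)|$.

We have used at most five events, none of which depends on $W$, $x$, $l$, $U$ or $V$. Their total
failure probability is at most $5e^{-(s+2)d}\le e^{-sd}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In all three examples, $x=0$ and the biases are zero, which gives $y_k=0$ for all $k$. We use
$K^{-3}\sum_{k=1}^K(k-1)^2\ge1/8$ for $K\ge2$.

(a) Let $\mathbf e$ be the first coordinate vector and $u=\sqrt d\,\mathbf e$, so that $|u|=1$.
Take
\[
l(y)=\langle u,y\rangle,\qquad W_k^\pm=(G_k\pm R\rho\,\mathbf e\mathbf e^\top,\,0),\qquad
U_k=V_k=(0,u).
\]
Since $\sigma(0)=\sigma'(0)=0$ and $\sigma''(0)=1$, we have $v_k=(k/K)u$. Then \eqref{eq:h} and
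\eqref{eq:chain} give
\[
\rho^2\,\nabla^2\cL(W^\pm)[U,U]
=\sqrt d\,\alpha\sum_{k=1}^K\Bigl(\frac{k-1}K\Bigr)^2\bigl((G_k)_{11}\pm R\rho\bigr).
\]
The two values differ by at least $R\sqrt d/4$. So one of them has absolute value at least
$R\sqrt d/8$.

(b) Identify $H$ isometrically with $\mathbb C$. Let $f_k(y,(A,c))=Ay+c$ on
$\Omega=\{(A,c)\in\mathbb C^2:|A|\le2,\ |c|\le1\}$, with the maximum norm. Initialize with
independent $A_k^0=\pm\mathrm i$, each sign equally likely, and $c_k^0=0$. Take
$l(y)=\operatorname{Re}y+\sqrt{1+|y|^2}$ and $A_k=A_k^0+r$. Then $\mu=|1+\alpha A_k|$ is nonrandom,
and
\[
\mu^2=(1+\alpha r)^2+\alpha^2\ge1+\alpha^2+\alpha r .
\]
Perturb each bias by a complex number of modulus one, with phases chosen so that
$\partial_Wy_K[U]=\alpha\sum_{j=0}^{K-1}\mu^j=:S'$. Since $y_K$ is linear in the biases,
$\nabla\cL[U]=S'$ and $\nabla^2\cL[U,U]=S'^2$. The AM--GM inequality gives
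$S'\ge\alpha K(\mu^2)^{(K-1)/4}$. For $K\ge5$, Bernoulli's inequality then gives $S'\ge S$.

(c) Let $\psi$ be smooth and compactly supported, with $\psi(t)=t^2/2$ near $0$. On
$\Omega=[-1,1]^2$ with the maximum norm, let
\[
f_k(y,(A,c))=|A|^{5/2}\psi(y/|A|)+c,
\]
where the first term is $0$ at $A=0$. That term is smooth away from $(y,A)=(0,0)$ and homogeneous
of degree $5/2$, so it is $C^2$. For $|A|\le1$ its support is bounded, and hence so are its first
two derivatives. With $W^0=0$ the branch is centered.

Take $l(y)=y$, $W_k=(\rho,0)$ and $U_k=V_k=(0,1)$. At $y=0$ we have $\partial_yf_k=0$ and
$\partial_y^2f_k=\rho^{1/2}$. Thus $v_k=k/K$, and
\[
\rho^2\,\nabla^2\cL[U,U]=\alpha\rho^{1/2}\sum_{k=1}^K\Bigl(\frac{k-1}K\Bigr)^2
\ge\tfrac18\rho^{-1/2}=\tfrac18K^{1/4}.\qedhere
\]
\end{proof}

\section{Discussion}\label{app:examples}
We check Assumption~\ref{as:general} for standard blocks. Let $\Omega$ be compact and convex, and
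let the branches be drawn from a fixed finite set of $C^3$ maps. Then 3.2 holds by compactness.
This setting allows uniform, truncated Gaussian and orthogonal initializations.

\subsection{Multi-Layer Neural Networks}
Consider an MLP branch with a fixed number of layers and a $C^3$ activation whose first derivative
is bounded. Its Jacobian in $y$ is a product of bounded matrices, and its activations are
$O(1+|y|)$. Its parameter derivative is therefore $O(1+|y|)$, which gives 3.1.

The branch is centered if it ends in an affine map whose initial parameters have mean zero and are
independent of the others. The branch of \citet{yang} subtracts from $\sigma(Ay)$ the mean of its
coordinates. It is centered when the initial rows of $A$ are identically distributed, since all
coordinates of $\E\,\sigma(A^0y)$ are then equal.

\subsection{Attention Blocks}
Fix the sequence length, and let $H$ hold all tokens. Suppose each token is first normalized by
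$y\mapsto y/\sqrt{\epsilon+|y|^2}$ with $\epsilon>0$. This map is smooth, with bounded range and
bounded derivative. Softmax attention is smooth in its input and parameters, so it and its
derivatives are bounded on that range for parameters in $\Omega$. The chain rule gives 3.1.

The branch is centered when the initial output projection has mean zero and is independent of the
other projections. The upper bounds of Theorems~\ref{thm:lip} and~\ref{thm:smooth} thus apply to
such pre-normalized transformers at fixed width, for every $\alpha$ in the range of
Assumption~\ref{as:basic}.

\end{document}
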